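# Online Bilateral Trade: Learning the Optimal Policy without Bounded Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** A broker posts two prices to each of $T$ i.i.d. seller-buyer pairs, sees only whether they trade, and may not lose money overall. The benchmark is the best distribution over price pairs that is budget balanced in expectation. Regret $\widetilde O(T^{3/4})$ is known when the valuations have a density bounded by $\sigma$, with a polynomial dependence on $\sigma$. This work determines how much regularity the problem requires. For every $\sigma$ above an absolute constant, the minimax regret equals
$$\min\{T,\;T^{3/4}+T^{2/3}(\log\sigma)^{1/3}\}$$
up to powers of $\log T$. More generally, the minimax regret is determined for every modulus of continuity of the marginals that lies above a fixed linear one. The rate $T^{3/4}$ persists when intervals of length $\delta$ have mass $O(1/\log(1/\delta))$, and fails under any smaller power of the logarithm. Finally, one algorithm has regret $o(T)$ on each fixed distribution, with no regularity assumption.

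**Key-words:** bilateral trade; global budget balance; distributional benchmark; one-bit feedback; minimax regret; adaptive discretization

## 1. Introduction

### 1.1. Background and Motivation

In the online model of bilateral trade of [4], a mechanism posts prices to a stream of sellers and buyers in order to maximize the gain from trade. Under the global budget balance constraint of [2], it may subsidize some trades with the profit earned on others. The natural comparator is then the best distribution over price pairs with non-negative expected profit. This *distributional benchmark* can be worth up to twice the best fixed price [2].

The thesis [11] and the related paper [10] attain this benchmark in stochastic environments, assuming a joint density bounded by $\sigma$. Some assumption is needed for a uniform guarantee, since the worst-case regret over all distributions is linear [10]. The rate in [10, 11] equals the one for the best fixed price, which suggests that the stronger benchmark comes for free.

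These results leave a wide gap. The fixed-price rate needs no regularity [2]. In contrast, the bound of [11] grows linearly with $\sigma$, and retuning its grid only reduces this to $\sqrt\sigma$. It gives nothing for valuations that have atoms or lie on a curve. The present work closes the gap, as summarized in the following table.

| Valuations | Benchmark | Regret | Source |
|---|---|---|---|
| Arbitrary | Fixed price | $\widetilde\Theta(T^{3/4})$ | [2, 6] |
| Density $\le\sigma$ | Distribution | $\widetilde O(\sigma T^{3/4})$ | [10, 11] |
| Arbitrary, worst case | Distribution | $\Theta(T)$ | [10] |
| Density $\le\sigma$, with $\sigma_0\le\sigma\le 2^T$ | Distribution | $\widetilde\Theta(T^{3/4}+T^{2/3}\log^{1/3}\sigma)$ | This work |
| Marginal modulus $\sigma_0(1+\log_2\frac1\delta)^{-\kappa}$, $0<\kappa\le1$ | Distribution | $\widetilde\Theta(T^{(2\kappa+1)/(3\kappa+1)})$ | This work |
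| Any fixed distribution | Distribution | $o(T)$ | This work |

Table 1: Regret with i.i.d. valuations, one-bit feedback and global budget balance. Here $\sigma_0$ is an absolute constant.

The closest technique is that of [3], which learns a multi-dimensional distribution function on a grid from one-bit feedback, at a cost polylogarithmic in the grid size. Exploring in this way and then committing would multiply $T^{3/4}$ by a power of $\log\sigma$. The optimal dependence turns out to be additive, and of lower order until $\log\sigma$ reaches $T^{1/4}$.

### 1.2. Overview of Results

Suppose that each marginal gives mass at most $\omega(\ell)$ to every interval of length $2^{-\ell}$. Under the mild conditions on $\omega$ stated in Section 2.2, the main result (Theorem 6.1) is that the minimax regret equals
$$\Psi_T(\omega):=\min\Big\{T,\;\;T^{3/4}+\min_{\ell\ge1}\big[\,T^{2/3}\ell^{1/3}+T\,\omega(\ell)\,\big]\Big\}$$
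up to powers of $\log T$. The result also holds if the heaviest atom of each interval is left out of its mass. The $T^{3/4}$ term of the lower bound is due to [6]. The other term and the upper bound are proved here. Three consequences follow.

- **Bounded density can be relaxed exponentially.** The regret stays $\widetilde O(T^{3/4})$ for densities as large as $\exp(T^{1/4})$.
- **The two benchmarks do separate.** As the marginals become rougher, the exponent against the distributional benchmark takes every value in $[3/4,1]$. Against the best fixed price it remains $3/4$.
- **Adaptation is free unless atoms are exempted.** If atoms count towards the mass of an interval, one algorithm attains the rate for all $\omega$ without knowing $\omega$. If they are exempted, no algorithm does.

### 1.3. Key Concepts

**Why precision matters.** When the two prices coincide, every trade has non-negative gain and costs nothing. Under a subsidy, a tiny price change can admit many traders who consume budget and create no gain. The learner may therefore need many bits of the right price.

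**Observable discretization error.** The trade probability is monotone in both prices. Its difference between two opposite corners of a small rectangle controls how much gain and profit vary inside. This difference can be measured, so it can replace a Lipschitz assumption.

**Searching while trading.** A rectangle is refined only when an optimistic linear program selects it. The refinement is a binary search among prices inside that rectangle. Narrow rectangles need long searches, but their rounds cost little regret.

**Earlier ideas.** The three phases and the decomposition of the gain from trade come from [10, 11], which build on [2, 4]. Optimistic linear programs appear in [1], and adaptive refinement in [8]. Noisy binary search is studied in [7], and searching for jumps of a demand curve in [5].

## 2. Repeated Bilateral Trade

### 2.1. Framework

**The learning protocol.** The horizon $T\ge2$ is known. Valuations $(s_t,b_t)\in[0,1]^2$ are drawn i.i.d. from an unknown distribution $\mathcal D$, under which seller and buyer may be correlated. The learner posts $(p_t,q_t)\in[0,1]^2$, and trade occurs if $s_t\le p_t$ and $q_t\le b_t$. *One-bit feedback* reveals whether trade occurred. *Two-bit feedback* reveals both decisions. Define
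$$\mathrm{GFT}(p,q)=\mathbb E[(b-s)\,\mathbb I\{s\le p,\,q\le b\}],\qquad \mathrm{Pro}(p,q)=(q-p)\,\mathbb P(s\le p,\,q\le b).$$

**Global budget balance.** Let $BB_t$ be the realized profit of the first $t$ rounds. An algorithm is globally budget balanced (GBB) if $BB_T\ge0$ almost surely on every instance.

**Benchmark and regret.** Set
$$\mathrm{OPT}=\sup\{\mathbb E_\gamma[\mathrm{GFT}]:\gamma\in\Delta([0,1]^2),\ \mathbb E_\gamma[\mathrm{Pro}]\ge0\},\qquad \mathcal R_T=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^T\mathrm{GFT}(p_t,q_t).$$
The notation $\widetilde O$ hides only absolute constants and powers of $\log T$.

**Symmetric coordinates.** Sections 3 and 4 use $v=(1-s,b)$ and $x=(1-p,q)$, so that trade occurs exactly when $v\ge x$. Let $F(x)=\mathbb P(v\ge x)$, and let $\phi(x)=x_1+x_2-1=q-p$ be the *fee*. Since $b-s=\phi(x)+(v_1-x_1)+(v_2-x_2)$,
$$\mathrm{Pro}(x)=\phi(x)F(x),\qquad \mathrm{GFT}(x)=\mathrm{Pro}(x)+\int_{x_1}^1F(y,x_2)\,dy+\int_{x_2}^1F(x_1,y)\,dy.\tag{1}$$
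A price pair is *safe* if its fee is non-negative. Safe pairs always yield non-negative gain and profit.

### 2.2. Measuring Regularity

Let $\mu$ range over the two marginals of $\mathcal D$, and let $I$ range over closed intervals of length $2^{-\ell}$. Define
$$\overline\omega_{\mathcal D}(\ell)=\sup_{\mu,I}\mu(I),\qquad \omega_{\mathcal D}(\ell)=\sup_{\mu,I}\Big(\mu(I)-\max_{y\in I}\mu(\{y\})\Big).$$
Both are unchanged by the passage to symmetric coordinates. A joint density bounded by $\sigma$ gives $\overline\omega_{\mathcal D}(\ell)\le\sigma2^{-\ell}$.

**Lemma 2.1.** *For every $\mathcal D$, $\omega_{\mathcal D}(\ell)\to0$ as $\ell\to\infty$.*

*Proof.* Fix a marginal and $\eta>0$. Choose a finite set of atoms such that the other atoms have total mass at most $\eta$. A short enough interval contains at most one point of this set. By uniform continuity, it also receives mass at most $\eta$ from the atomless part. □

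The following known result is used.

**Fact 2.1** ([6], Theorem 3 and Section 5.3). *There is an absolute constant $\sigma_0$ such that every GBB algorithm with two-bit feedback has regret $\Omega(T^{3/4})$ against the best fixed price, on some distribution with density at most $\sigma_0$.*

Since a fixed price is feasible, this bound also applies to $\mathcal R_T$. Without loss of generality, $\sigma_0\ge10$.

A *profile* is a non-increasing sequence $\omega(0),\omega(1),\dots$ with
$$\omega(0)\ge\sigma_0,\qquad \omega(\ell+1)\ge\omega(\ell)/2 .$$
Every $\overline\omega_{\mathcal D}$ satisfies the second condition, because an interval is the union of its halves. Each profile defines two classes,
$$\overline{\mathcal C}(\omega)=\{\mathcal D:\overline\omega_{\mathcal D}\le\omega\}\;\subseteq\;\mathcal C(\omega)=\{\mathcal D:\omega_{\mathcal D}\le\omega\}.$$

## 3. Price Discretization and Algorithm

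### 3.1. Coarse Grid for Profit

For an integer $K\ge2$, let $\mathcal G_K=\{0,1/K,\dots,1\}^2$. Let $M_K$ be the largest expected profit of a safe pair in $\mathcal G_K$, and set $\Lambda_K=2+2\ln K$. The next lemma is a variant of the comparisons between gain and profit in [2, 10].

**Lemma 3.1.** *For every $\mathcal D$, $\ \mathrm{OPT}\le\Lambda_KM_K+10/K$.*

*Proof.* Rounding $x$ down to $\mathcal G_K$ does not decrease $F$, and lowers the fee by at most $2/K$. Hence
$$(\phi(x)-2/K)\,F(x)\le M_K\quad\text{for all }x.$$
Split each integral in (1) according to the fee at the integration point.

- Non-positive fees contribute at most $\max\{0,-\mathrm{Pro}(x)\}$.
- Fees in $(0,3/K]$ contribute at most $3/K$.
- Larger fees contribute at most $M_K\ln K$, by the displayed inequality.

Therefore $\mathrm{GFT}(x)\le|\mathrm{Pro}(x)|+2M_K\ln K+6/K$. For a feasible $\gamma$,
$$\mathbb E_\gamma|\mathrm{Pro}|\le2\,\mathbb E_\gamma\max\{0,\mathrm{Pro}\}\le2M_K+4/K,$$
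which gives the claim. □

### 3.2. Fine Grid for Gain From Trade

Let $\mathcal X_L=\{0,2^{-L},2\cdot 2^{-L},\dots,1\}$, and let $\mathrm{OPT}_L$ be the benchmark restricted to distributions on $\mathcal X_L^2$. The algorithm never enumerates this grid.

**Lemma 3.2.** *For every $\mathcal D$ and every power of two $K$ with $2\le K\le2^L$,*
$$\mathrm{OPT}-\mathrm{OPT}_L\le 20/K+(2+4\Lambda_K)\big(\omega_{\mathcal D}(L)+2^{-L}\big).$$
*In particular, $\mathrm{OPT}_L\to\mathrm{OPT}$ as $L\to\infty$.*

*Proof.* *Step 1: Rounding.* Let $y\le x_i\le y'$ be the neighbours of $x_i$ in $\mathcal X_L$. Rounding down changes the decision of agent $i$ only if $v_i\in[y,x_i)$. Rounding up changes it only if $v_i\in[x_i,y')$. One of these intervals avoids the heaviest atom of $[y,y']$, and so has mass at most $\omega_{\mathcal D}(L)$. Round each coordinate in the direction of smaller mass. Then GFT and Pro change by at most $\xi:=2\omega_{\mathcal D}(L)+2^{1-L}$.

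*Step 2: Restoring feasibility.* Since $\mathrm{OPT}_L\ge0$, assume $\mathrm{OPT}>20/K$. Lemma 3.1 then gives $\mathrm{OPT}\le2\Lambda_KM_K$. Round a feasible $\gamma$, and mix it with the pair attaining $M_K$, giving that pair weight $\xi/(\xi+M_K)$. The mixture is feasible and supported on $\mathcal X_L^2$. It loses at most $\xi+\xi\,\mathrm{OPT}/M_K\le(1+2\Lambda_K)\xi$ in gain.

The limit follows from Lemma 2.1, by letting first $L$ and then $K$ grow. □

### 3.3. Three-Phase Learning Algorithm

The algorithm takes as input $T$ and an integer *precision* $L\ge T^{1/4}$. From now on, $K$ is the smallest power of two with $K\ge T^{1/4}$. Thus $K\le2^L$.

**Measurements.** To *measure $F(x)$ to accuracy $a$* means to post $x$ in $\lceil a^{-2}\ln(2T)\rceil$ fresh rounds and average the trade bits. These rounds need not be consecutive. The *clean event* is that every completed measurement has error at most its accuracy.

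Rounds are assigned to measurements before their valuations are drawn, and at most $T$ measurements begin. By Hoeffding's inequality, the clean event has probability at least $1-1/T$.

**Blocks and cells.** For each agent, $\mathcal X_L$ is partitioned into *blocks* of consecutive prices. The initial blocks are $\{1\}$ and the sets $\mathcal X_L\cap[j/K,(j+1)/K)$ for $0\le j<K$. A *cell* $c$ is a product of two blocks, one per agent. Its lowest and highest corners are $c^-$ and $c^+$.

**The table.** Let $P_i$ be the list of block endpoints of agent $i$. Phase II maintains a table $\widehat F:P_1\times P_2\to[0,1]$ with error at most $1/K$ on the clean event (Section 4.1). For each cell, define
$$\widehat w(c)=\max\{0,\widehat F(c^-)-\widehat F(c^+)\},\qquad e(c)=\widehat w(c)+9/K,\qquad \widehat{\mathrm{Pro}}(c)=\phi(c^-)\widehat F(c^-),$$
$$\widehat{\mathrm{GFT}}(c)=\widehat{\mathrm{Pro}}(c)+\frac1K\sum_{j:\,c_1^-\le j/K\le1}\widehat F(j/K,c_2^-)+\frac1K\sum_{j:\,c_2^-\le j/K\le1}\widehat F(c_1^-,j/K).$$

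**The program.** Phase III solves the following program over distributions $\gamma$ on cells:
$$\max_\gamma\ \sum_c\gamma(c)\big(\widehat{\mathrm{GFT}}(c)+e(c)\big)\quad\text{s.t.}\quad\sum_c\gamma(c)\big(\widehat{\mathrm{Pro}}(c)+e(c)\big)\ge0.\tag{2}$$
The cell $\{(1,1)\}$ is feasible, and a basic optimal solution uses at most two cells.

**Algorithm 1** (Split-Max). The execution stops after round $T$.

*Phase I (Budget Accumulation).* Every round with $BB_{t-1}<1$ is a *funding round*. It is played by a single copy of UCB, which maximizes profit over the safe pairs of $\mathcal G_K$.

All other rounds are *learning rounds*. They execute the following loop, which pauses during funding rounds.

1. *Phase II (Pure Exploration).* Insert into the table every block endpoint that is not yet present.
2. *Phase III (Optimization).* Compute a basic optimal solution $\gamma$ of (2). Let $c^*$ maximize $\gamma(c)\widehat w(c)$ over its support, and set $W=\widehat w(c^*)$.
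3. In each learning round, draw $c\sim\gamma$. If $c=c^*$ and $W>4/K$, post the next pair requested by Search$(c^*,W)$. Otherwise post $c^-$.
4. When the search ends, return to line 1.

**Algorithm 2** (Search$(c,W)$). All measurements have accuracy $a=W/64$.

1. Measure $F$ at $c^-$, $(c_1^+,c_2^-)$ and $c^+$. Of the two edges joining these points, select the one with the larger measured drop. Let $\theta$ be the average of the measurements at its ends.
2. Along this edge, one price ranges over a block with endpoints $y^-\le y^+$. Write $f(y)$ for the value of $F$ along the edge. Set $\mathrm{lo}=y^-$ and $\mathrm{hi}=y^+$.
3. While a point of $\mathcal X_L$ lies strictly between lo and hi, measure $f$ at a middle grid point $y$.
   - If the result exceeds $\theta+2a$, set $\mathrm{lo}=y$.
   - If it is below $\theta-2a$, set $\mathrm{hi}=y$.
   - Otherwise, set $\mathrm{lo}=y$ and leave the loop.
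4. Cut the block between lo and its successor, unless the block is a singleton.

Funding rounds never lose money. Learning rounds start with budget at least one and lose at most one. Hence $BB_t\ge0$ at all times, on every valuation sequence.

## 4. Realistic Feedback: Upper Bound

### 4.1. Phase II: Estimator of the Trade Probability

The lists $P_1,P_2$ grow during the execution, and recomputing the table after each cut would be too costly. Instead, the entries of a new price are obtained by correcting those of an earlier price, its *parent*. The correction prunes sets of small mass, in the spirit of [3]. The choice of parents keeps both the total work and the accumulated error small.

Let $h=1+\lceil\log_2(T+1)\rceil$. Let $J$ be the least positive integer with $6h(J+1)2^{-J}\le1/K$, and set $\eta=2^{-J}$. Then $1/\eta=\widetilde O(K)$.

Initially $P_1=P_2=\{0\}$ and $\widehat F(0,0)=1$, and the price $0$ has *label* $1$. A price $z$ is inserted into $P_1$ as follows. Insertion into $P_2$ is symmetric.

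- **Parent.** Measure $F(z,0)$ to accuracy $\eta$, and call the result the label of $z$. Consider the dyadic partitions of $[0,1]$ of depths $0,\dots,J$. Take the deepest dyadic interval containing both this label and an earlier label of $P_1$. The parent $z'$ is the earliest price of $P_1$ whose label lies in that interval. Let $S$ be the event $\min\{z,z'\}\le v_1<\max\{z,z'\}$.

- **Correction.** The list $P_2$ divides $[0,1]$ into intervals $[y,y')$ between consecutive prices, and a last interval $[\max P_2,1]$. Arrange them as the leaves of a balanced binary tree, identifying each node with the union of its leaves. The tree has at most $h$ levels, since each insertion takes at least one round. The *mass* of a node $I$ is $\mathbb P(S,\,v_2\in I)$. It is a signed sum of at most four values of $F$, so it can be measured to accuracy $\eta$. Measure the root. Whenever a result exceeds $2\eta$, measure the children of that node. Unmeasured nodes receive estimate zero.

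- **New entries.** For $y\in P_2$, the interval $[y,1]$ is a disjoint union of at most $h$ nodes. Add the sum of their estimates to $\widehat F(z',y)$ if $z<z'$, and subtract it otherwise. Clip the result to $[0,1]$ to obtain $\widehat F(z,y)$.

**Lemma 4.1.** *On the clean event, every table entry has error at most $1/K$, and any $m$ insertions take $\widetilde O(K^2(m+K))$ rounds in total.*

*Proof.* *Step 1: One insertion.* Let $\mu=\mathbb P(S)$. A node whose children are measured has mass above $\eta$, and nodes on the same level are disjoint. Thus at most $1+2h\mu/\eta$ nodes are measured. An unmeasured node lies inside a node with estimate at most $2\eta$, so its mass is at most $3\eta$. Each correction therefore has error at most $3h\eta$.

*Step 2: Accumulated error.* Define the *rank* of a price as the least depth at which it is the earliest price in the dyadic interval of its label. The rank is $J+1$ if no such depth exists.

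If the parent of $z$ is selected at depth $j$, then $z$ has rank $j+1$, while its parent has rank at most $j$. By induction on the order of creation, the error of $\widehat F(x_1,x_2)$ is at most $3h\eta$ times the sum of the ranks of $x_1$ and $x_2$. This is at most $6h(J+1)\eta\le1/K$.

*Step 3: Total length.* A parent selected at depth $j$ gives $\mu\le2^{-j}+2\eta$. In each list, a dyadic interval of depth $j<J$ is selected at most once, because afterwards both its halves contain labels. Summing over the insertions gives $\sum\mu\le2J+3m\eta$. By Step 1, there are $\widetilde O(m+1/\eta)$ measurements, each of length $\widetilde O(\eta^{-2})$. □

### 4.2. Phase III: Number and Length of the Searches

**Lemma 4.2.** *On the clean event, the following hold.*

*(a) For every $u>0$, at most $86/u$ searches with $W>u$ are completed.*

*(b) A search performs at most $L$ bisection steps. It performs at most $\ell$ steps if $W\ge32\,\overline\omega_{\mathcal D}(\ell)$.*

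*Proof.* *Step 1: Length of a search.* A search starts only if $W>4/K$. By Lemma 4.1, the true drop across the cell is then at least $W-2/K\ge32a$. The selected edge has measured drop at least $15a$, so
$$f(y^-)\ge\theta+6a,\qquad f(y^+)\le\theta-6a .$$
Until the loop is left early, $f(\mathrm{lo})>\theta+a$ and $f(\mathrm{hi})<\theta-a$. Hence $[\mathrm{lo},\mathrm{hi}]$ has marginal mass above $2a=W/32$. After $j\le L$ such steps, its length is at most $2^{-j}$. This proves (b).

*Step 2: Effect of a cut.* Define the mass of a block of agent $i$ with endpoints $y^-,y^+$ as $\mathbb P(y^-\le v_i<y^+)$. Let $\mathrm{lo}'$ be the successor of the final value of lo. However the loop ends,
$$f(\mathrm{lo})\ge\theta-3a,\qquad f(\mathrm{lo}')\le\theta+3a .$$
Compared with the original block, the left part loses mass at least $f(\mathrm{lo})-f(y^+)\ge3a$. The right part loses at least $f(y^-)-f(\mathrm{lo}')\ge3a$. The masses of the two parts sum to at most the original mass.

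*Step 3: Counting.* Call a cut *large* if its search has $W>u$, and set $\xi=3u/64$. Let $N$ count the large cuts made in a block of mass $\mu$ and in its descendants. The claim is that $N=0$ or $N\le2\mu/\xi-1$. It holds for uncut blocks. For a cut block, apply induction to its two parts.

- If both parts have positive counts, then $N\le1+(2\mu/\xi-2)$.
- If exactly one does and the cut is not large, the bound is inherited. If the cut is large, that part has mass at most $\mu-\xi$, so $N\le2\mu/\xi-2$.
- If neither does, then $N\le1$, and $N=1$ forces $\mu\ge\xi$.

The initial blocks of the two agents have total mass at most $2$. There are thus at most $4/\xi\le86/u$ large cuts. □

Taking $u=4/K$ shows that there are $O(K)$ cuts, and hence $O(K)$ insertions. By Lemma 4.1, on the clean event Phase II takes $\widetilde O(K^3)=\widetilde O(T^{3/4})$ rounds in total, whatever the value of $L$.

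### 4.3. Phases II and III: Regret over the Fine Grid

Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ rounds. For a learning round $t$, define
$$\Delta_t=\max\big\{0,\ \mathrm{OPT}_L-\mathbb E_{t-1}\mathrm{GFT}(x_t),\ -\mathbb E_{t-1}\mathrm{Pro}(x_t)\big\}\le2 .$$
Let $Z$ be the expected sum of $\Delta_t$ over the learning rounds. It controls both their regret and their deficit.

**Lemma 4.3.** *It holds that $Z=\widetilde O(T^{2/3}L^{1/3})$. Moreover, $Z=\widetilde O\big(T^{2/3}\ell^{1/3}+T\overline\omega_{\mathcal D}(\ell)\big)$ for every integer $\ell\ge T^{1/4}$.*

*Proof.* *Step 1: Validity of the bonus.* Work on the clean event, and let $x\in c$. The trade events of $c^+$, $x$ and $c^-$ are nested. With $w=F(c^-)-F(c^+)\le\widehat w(c)+2/K$, this gives
$$|\mathrm{GFT}(x)-\mathrm{GFT}(c^-)|\le w,\qquad|\mathrm{Pro}(x)-\mathrm{Pro}(c^-)|\le w+2/K .$$
The estimate $\widehat{\mathrm{Pro}}(c)$ is within $1/K$ of $\mathrm{Pro}(c^-)$. Each normalized sum in $\widehat{\mathrm{GFT}}(c)$ is within $3/K$ of its integral in (1): monotonicity bounds the quadrature error by $1/K$, and the table contributes at most $2/K$. Hence
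$$|\mathrm{GFT}(x)-\widehat{\mathrm{GFT}}(c)|\le e(c),\qquad|\mathrm{Pro}(x)-\widehat{\mathrm{Pro}}(c)|\le e(c).\tag{3}$$

*Step 2: Cost of one round.* By (3), every feasible distribution on $\mathcal X_L^2$ induces a feasible solution of (2) with no smaller value. So the value of (2) is at least $\mathrm{OPT}_L$.

In Phase III, the posted pair always belongs to the drawn cell $c_t$, also during a search. Since $\gamma_t$ uses at most two cells, (3) gives
$$\Delta_t\le2\sum_c\gamma_t(c)e(c)\le4\gamma_t(c_t^*)W_t+18/K .$$
Let $Y=\sum_t\mathbb I\{c_t=c_t^*\}W_t$, where the sum is over Phase III. By the tower rule, $\mathbb E\sum_t\gamma_t(c^*_t)W_t=\mathbb E[Y]$. Including Phase II and the complement of the clean event,
$$Z\le4\,\mathbb E[Y]+\widetilde O(T^{3/4}).$$

*Step 3: Cost of the searches.* Fix $u\ge4/K$. Suppose that, on the clean event, searches with $W>u$ perform at most $d\ge1$ bisection steps. Rounds with $W_t\le u$ contribute at most $Tu$ to $Y$.

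A search with $W>u$ requests $\widetilde O(d/W^2)$ rounds, so it contributes $\widetilde O(d/u)$. By Lemma 4.2, there are $O(1/u)$ such searches, including a possible unfinished one. Since $Y\le T$ always,
$$\mathbb E[Y]\le Tu+\widetilde O(d/u^2)+1 .$$
For the first claim, take $d=L$ and $u=4(L/T)^{1/3}$. For the second, take $d=\ell$ and $u=\max\{4(\ell/T)^{1/3},\,32\overline\omega_{\mathcal D}(\ell)\}$. In both cases $u\ge4T^{-1/4}\ge4/K$, and Lemma 4.2(b) applies. □

### 4.4. Phase I: Cost of the Budget

**Lemma 4.4.** *The funding rounds contribute $\widetilde O(Z+T^{3/4})$ to $\mathcal R_T$.*

*Proof.* Let $D\ge0$ be the largest cumulative realized loss of the learning rounds, over all prefixes of the horizon. Write their profit as a sum of conditional means plus a martingale. Each mean is at least $-\Delta_t$, so Doob's inequality gives $\mathbb E[D]\le Z+2\sqrt T$.

After the last funding round, the budget is below $2$. Therefore the funding rounds earn at most $2+D$ in total.

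Let $\tau$ be their number. With $A$ arms and rewards in $[0,1]$, UCB has expected pseudo-regret $O(\sqrt{AT\log T}+A)$ over $T$ pulls [9, Theorem 7.2]. Pseudo-regret is non-decreasing in the number of pulls, so the bound also holds for the first $\tau$. As $A\le(K+1)^2$,
$$M_K\,\mathbb E[\tau]\le2+\mathbb E[D]+\widetilde O(T^{3/4}).$$
Funding rounds have non-negative gain. By Lemma 3.1, their regret is at most $\mathrm{OPT}\cdot\mathbb E[\tau]\le\Lambda_KM_K\mathbb E[\tau]+10T/K$. □

### 4.5. Total Regret Upper Bound

**Theorem 4.1.** *Let $L\ge T^{1/4}$. Split-Max uses one-bit feedback and keeps $BB_t\ge0$ at all times. For every $\mathcal D$ and every integer $\ell\ge T^{1/4}$,*
$$\mathcal R_T\le T(\mathrm{OPT}-\mathrm{OPT}_L)+\widetilde O\Big(\min\big\{T^{2/3}L^{1/3},\ \ T^{2/3}\ell^{1/3}+T\overline\omega_{\mathcal D}(\ell)\big\}\Big).$$
*Moreover, $T(\mathrm{OPT}-\mathrm{OPT}_L)=\widetilde O\big(T^{3/4}+T\omega_{\mathcal D}(L)\big)$.*

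*Proof.* The learning rounds contribute at most $T(\mathrm{OPT}-\mathrm{OPT}_L)+Z$. Apply Lemmas 4.3 and 4.4. The last claim is Lemma 3.2, together with $2^{-L}\le1/K$. □

**Corollary 4.1.** *With $L=\lceil T^{1/4}\rceil$, Split-Max has regret $o(T)$ on every fixed $\mathcal D$. If $\omega_{\mathcal D}(\ell)\le C/\ell$ for all $\ell\ge1$, its regret is $\widetilde O((1+C)T^{3/4})$.*

*Proof.* Both claims follow from Theorem 4.1. The first also uses $\mathrm{OPT}_L\to\mathrm{OPT}$. □

## 5. Realistic Feedback: Lower Bound

This section returns to the coordinates $(s,b)$ and $(p,q)$. It allows a stronger learner, who observes the seller's decision and the buyer's exact valuation, and who only needs to ensure $\mathbb E[BB_T]\ge0$.

The instances contain about $1/\varepsilon$ groups of sellers, each concentrated at a hidden location. In one group, a precise price separates valuable trades from harmful ones. The learner can recognize that group only by finding its location.

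### 5.1. Hard Instances

Throughout, $T$ exceeds a large absolute constant, and $L\ge T^{1/4}$ is an integer. Let $k$ be a positive multiple of four, and set
$$\lambda=10^{-3},\qquad\varepsilon=\frac{\lambda}{8k},\qquad\delta=2^{-L},\qquad N=2^{\lfloor L/2\rfloor},\qquad\zeta=3N\delta .$$
Assume $\varepsilon\ge1/T$. Then $\zeta\le1/(32T)\le\varepsilon/32$. For $0\le j\le k$, define
$$p_j=\frac18+\frac{j}{2k},\qquad\alpha_j=\frac{13}{16}-p_j+\lambda\Big(\frac14-p_j\Big),\qquad\beta_j=\alpha_j-\frac12 .$$
Here $\alpha_j\in[1/8,1]$ and $|\beta_j|\le1/2$. Also, $\beta_j\le-3/16$ when $j>3k/4$.

Starting from $A_0=1/2$, define masses $m_1,\dots,m_k$ by
$$\alpha_jm_j+\beta_j\varepsilon=4\varepsilon A_{j-1},\qquad A_j=A_{j-1}+m_j+\varepsilon .\tag{4}$$
By induction, $0<m_j\le36\varepsilon$ and $1/2\le A_j\le1/2+37j\varepsilon\le1/2+5\lambda$.

For a vector of *locations* $r\in\{0,\dots,N-1\}^k$, let $y_j=p_j+3r_j\delta$. The distribution $\mathcal D_r$ is the following mixture. Within each component, $s$ and $b$ are independent and uniform on the stated intervals.

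| Seller | Low buyer, $[1/4,3/8]$ | High buyer, $[3/4,7/8]$ |
|---|---|---|
| Cheap, $[0,1/8]$ | $1/4$ | $1/4$ |
| Group $j=1,\dots,k$, $[y_j,y_j+\delta]$ | $\varepsilon$ | $m_j$ |
| Expensive, $[7/8,1]$ | $1/4-k\varepsilon$ | $1/4-\sum_jm_j$ |

For $i>3k/4$, obtain $\mathcal D_{r,i}$ by adding $2\delta$ to the seller's valuation in the component (group $i$, low buyer). Call $[y_i,y_i+3\delta)$ the *window* of group $i$.

These distributions have joint density at most $2^L$. They also satisfy
$$\overline\omega_{\mathcal D_{r,i}}(\ell)\le5\cdot2^{-\ell}+74\,\varepsilon\min\{1,2^{L-\ell}\}.\tag{5}$$
Indeed, the buyer's density is at most $4$, and so is the seller's outside the groups. Each group has mass at most $37\varepsilon$ and marginal density at most $37\varepsilon2^L$. An interval of length $2^{-\ell}$ meets at most $2k2^{-\ell}+2$ groups.

Define the *score* $g=\mathrm{GFT}+\lambda\,\mathrm{Pro}$, and let $V=g(1/8,1/4)$. The value $V$ is the same in all these instances.

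**Lemma 5.1.** *Under $\mathcal D_r$, $g\le V$ everywhere. Under $\mathcal D_{r,i}$, $g\le V+\varepsilon$ everywhere, and $g(p,q)\le V$ when $p$ is outside the window of group $i$. Moreover, $\mathrm{OPT}\ge V+\varepsilon/136$ under $\mathcal D_{r,i}$.*

*Proof.* A trade contributes $b-s+\lambda(q-p)$ to the score.

*Step 1: Reduction to one line.* If $p>7/8$, lowering it to $7/8$ raises the fee and removes only non-positive contributions. If $q<1/4$, raising it to $1/4$ raises the fee and removes no trade. So assume $p\le7/8$ and $q\ge1/4$.

Now move to $(p',1/4)$, where $p'=\max\{p,1/8\}$. Write $u_1=\mathbb P(b<q)$ and $u_2=8(p'-p)$. The move has three effects.

- New trades with cheap sellers have mass $\frac12\big(1-(1-u_1)(1-u_2)\big)\ge(u_1+u_2)/4$. Each contributes at least $1/8-\lambda\ge1/9$.
- New trades with the groups have mass at most $5\lambda\cdot2u_1$. Each contributes at least $-2$.
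- The fee on the old trades falls by $(q-1/4)+(p'-p)\le2u_1+u_2$.

The score changes by at least $(1/36-22\lambda)(u_1+u_2)\ge0$. It thus suffices to bound $g(p,1/4)$ for $p\in[1/8,7/8]$.

*Step 2: The score on the line.* If $p<p_1$, the trades are those of $(1/8,1/4)$, so $g\le V$. Otherwise, let $j$ be the largest index with $p_j\le p$. Let $\theta_h$ and $\theta_l$ be the fractions of sellers who accept $p$ in the high-buyer and low-buyer components of group $j$.

Replace $p$ by $p_j$ in the fee. In the gain, replace the valuation of each seller of each group $j'$ by $p_{j'}$. These replacements can only increase the score.

With them, passing from $p_{j-1}$ to $p_j$ costs $\lambda A_{j-1}/(2k)=4\varepsilon A_{j-1}$ on the earlier trades. Admitting all of group $j$ adds $\alpha_jm_j+\beta_j\varepsilon$. By (4), the two amounts cancel for each complete group. Hence, for all $q$,
$$g(p,q)\le V-4\varepsilon A_{j-1}(1-\theta_h)+\beta_j\varepsilon(\theta_l-\theta_h).\tag{6}$$
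The two fractions coincide, except in the window of group $i$ under $\mathcal D_{r,i}$. The upper bounds on $g$ follow.

*Step 3: The benchmark.* Under $\mathcal D_{r,i}$, the pair $(y_i+\delta,1/4)$ has $\theta_h=1$ and $\theta_l=0$. The replacements of Step 2 change its score by at most $2\zeta$. Its score is therefore at least $V+3\varepsilon/16-2\zeta\ge V+\varepsilon/8$.

This pair has profit in $[-1,0)$, while $(1/8,1/4)$ has profit $1/16$. Their zero-profit mixture gives the former weight at least $1/17$. The gain of this mixture equals its expected score, which is at least $V+\varepsilon/136$. □

### 5.2. Cost of Finding the Window

**Theorem 5.1.** *There are absolute constants $c_0>0$ and $T_0$ with the following property. Let $T\ge T_0$, let $L\ge T^{1/4}$ be an integer, and let $T^{-1/2}\le\varepsilon_0\le c_0\min\{1,(L/T)^{1/3}\}$. Every GBB algorithm with two-bit feedback has regret at least $\varepsilon_0T/544$ on some $\mathcal D_{r,i}$ with $\varepsilon\le\varepsilon_0$.*

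*Proof.* For $c_0\le\lambda/32$, one can choose $k$ so that $\varepsilon_0/2\le\varepsilon\le\varepsilon_0$. Let $E_i$ be the event that some posted seller price lies in the window of group $i$.

*Step 1: The window must be found.* Outside this window, the feedback has the same law under $\mathcal D_r$ and $\mathcal D_{r,i}$. Hence $E_i$ has the same probability $\mathbb P_r(E_i)$ under both.

Since $\mathbb E[BB_T]\ge0$, the expected total gain is at most the expected total score. By Lemma 5.1, the regret on $\mathcal D_{r,i}$ is at least
$$\varepsilon T\big(1/136-\mathbb P_r(E_i)\big).\tag{7}$$

*Step 2: Finding it requires information.* Draw $r$ uniformly and run the learner on $\mathcal D_r$. Let $H$ be the history of prices and feedback. The posted prices meet at most $T$ of the $N$ possible windows of a group. If $r_i$ and $H$ were independent, $E_i$ would thus have probability at most $T/N$. Data processing gives the following bound on the mutual information:
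$$I(r_i;H)\ge\mathbb P(E_i)\ln(N/T)-\ln2 .$$
The locations are independent, so $\sum_iI(r_i;H)\le I(r;H)$. Also, $\ln(N/T)\ge L/4$ for large $T$. Averaging over $r$ and over the $k/4$ indices $i>3k/4$ yields a pair $(r,i)$ with
$$\mathbb P_r(E_i)\le\frac4L\Big(\frac{4\,I(r;H)}{k}+\ln2\Big).\tag{8}$$

*Step 3: Information arrives slowly.* Given whether the buyer is low or high, the buyer's valuation is independent of the seller's and of $r$. It therefore suffices to consider the four combinations of buyer type and seller decision.

For $p\notin[1/8,7/8]$, their probabilities do not depend on $r$. For $p\in[1/8,7/8]$, compare them with the reference law in which the accepting sellers are the cheap ones and all groups with $p_j\le p$. This law does not depend on $r$. Each of its four probabilities is at least $1/5$, and differs from the true one by at most $36\varepsilon$.

Relative entropy is at most the $\chi^2$-divergence, which here is at most $C_1\varepsilon^2$ with $C_1=20\cdot36^2$. The chain rule gives $I(r;H)\le C_1\varepsilon^2T$.

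Since $1/k=8\varepsilon/\lambda$, the right side of (8) is $O(\varepsilon^3T/L+1/L)$. This is at most $1/272$ for small $c_0$ and large $T_0$. By (7), the regret is at least $\varepsilon T/272$. □

### 5.3. Atoms Prevent Adaptation

When atoms are exempted, the learner must pay to check whether an apparent atom consists of two nearby ones. Write $\omega_\sigma(\ell)=\sigma2^{-\ell}$.

**Proposition 5.1.** *Let $T$ be sufficiently large and let $L\ge T^{1/4}$ be an integer. If a GBB algorithm with two-bit feedback has regret at most $L$ throughout $\mathcal C(\omega_{\sigma_0})$, then it has regret $\Omega(T)$ on some distribution in $\mathcal C(\omega_{\sigma_02^L})$.*

*Proof.* *Step 1: Atomic instances.* In $\mathcal D_r$, place all sellers of group $j$ at the point $y_j$. Obtain $\mathcal D_{r,i}$ by the same shift as before. The proofs of Lemma 5.1 and of (6)–(8) apply unchanged.

The atoms of $\mathcal D_r$ have mass at most $37\varepsilon$ and are at least $1/(4k)$ apart. Thus $\omega_{\mathcal D_r}(\ell)\le(4+148k\varepsilon)2^{-\ell}$, and $\mathcal D_r\in\mathcal C(\omega_{\sigma_0})$.

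The atoms of $\mathcal D_{r,i}$ are at least $2\delta$ apart. Thus $\omega_{\mathcal D_{r,i}}(\ell)\le4\cdot2^{-\ell}$ for $\ell\ge L$, and $\mathcal D_{r,i}\in\mathcal C(\omega_{\sigma_02^L})$.

*Step 2: Informative rounds are costly.* Under $\mathcal D_r$, the feedback differs from the reference law only if $p\in[p_j,y_j)$ for some $j$. By (6), such a round has score at most $V-2\varepsilon$. On the other hand, the zero-profit mixture of $(1/8,1/4)$ and $(y_k,1/4)$ shows that $\mathrm{OPT}\ge V-2\zeta$.

The regret guarantee therefore allows at most $(L+2\zeta T)/(2\varepsilon)\le L/\varepsilon$ such rounds in expectation. The chain rule gives $I(r;H)\le C_1\varepsilon L$, so the right side of (8) is $O(\varepsilon^2+1/L)$. Take $\varepsilon$ to be a small absolute constant and apply (7). □

For example, let $L=\lceil T^{4/5}\rceil$. An algorithm with regret $\widetilde O(T^{3/4})$ on the first class has linear regret on the second. Theorem 4.1, with precision $2L$, attains $\widetilde O(T^{14/15})$ on that second class.

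## 6. Minimax Regret

**Theorem 6.1.** *Let $\omega$ be a profile, and let $T$ exceed an absolute constant. Under one-bit or two-bit feedback, the minimax regret of GBB algorithms over each of $\overline{\mathcal C}(\omega)$ and $\mathcal C(\omega)$ is $\Omega(\Psi_T(\omega))$ and $\widetilde O(\Psi_T(\omega))$. The hidden factors do not depend on $\omega$.*

*On the classes $\overline{\mathcal C}(\omega)$, Split-Max with $L=T$ attains the upper bound for all profiles simultaneously.*

*Proof.* *Step 1: Upper bound.* The regret is at most $2T$, so assume $\Psi_T(\omega)<T$. Then the minimizing $\ell$ in the definition of $\Psi_T$ is below $T$. Raising it to $\lceil T^{1/4}\rceil$, if necessary, adds $O(T^{3/4})$.

On $\mathcal C(\omega)$, apply Theorem 4.1 with $L=\ell$. On $\overline{\mathcal C}(\omega)$, apply it with $L=T$, using $\omega_{\mathcal D}(T)\le\overline\omega_{\mathcal D}(\ell)\le\omega(\ell)$.

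*Step 2: Lower bound.* Since $\omega(\ell)\ge\sigma_02^{-\ell}$, Fact 2.1 gives $\Omega(T^{3/4})$ on $\overline{\mathcal C}(\omega)$. Set
$$\rho=\min\Big\{1,\ \min_{\ell\ge1}\max\{(\ell/T)^{1/3},\omega(\ell)\}\Big\}.$$
Then $\Psi_T(\omega)\le T^{3/4}+2T\rho$, so only the case $\rho>2T^{-1/4}$ remains.

Let $L=\lceil T\rho^3\rceil-1$, so that $L\ge T\rho^3/2\ge T^{1/4}$. Since $(L/T)^{1/3}<\rho$, the definition of $\rho$ forces $\omega(L)\ge\rho$. Theorem 5.1, with $\varepsilon_0=\rho\min\{c_0/2,1/148\}$, gives an instance with regret $\Omega(T\rho)$. By (5), this instance satisfies
$$\overline\omega_{\mathcal D}(\ell)\le5\cdot2^{-\ell}+\tfrac12\,\omega(L)\min\{1,2^{L-\ell}\}\le\omega(\ell),$$
so it belongs to $\overline{\mathcal C}(\omega)$. □

**Corollary 6.1.** *Consider the setting of Theorem 6.1.*

*(a) For $\sigma\ge\sigma_0$, the minimax regret over distributions with joint density at most $\sigma$ is*
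$$\widetilde\Theta\big(\min\{T,\ T^{3/4}+T^{2/3}(\log\sigma)^{1/3}\}\big).$$
*It is attained without knowing $\sigma$.*

*(b) For $\omega(\ell)=\sigma_0(1+\ell)^{-\kappa}$ with $0\le\kappa\le1$, the minimax regret is $\widetilde\Theta\big(T^{(2\kappa+1)/(3\kappa+1)}\big)$.*

*Proof.* For (a), the class is contained in $\overline{\mathcal C}(\omega_\sigma)$. Taking $\ell=\lceil\log_2(\sigma T)\rceil$ in $\Psi_T$ gives the upper bound. For the lower bound, set $L=\lfloor\log_2\sigma\rfloor$. If $L<T^{1/4}$, use Fact 2.1. Otherwise, use Theorem 5.1 with the largest permitted $\varepsilon_0$, whose instances have density at most $2^L\le\sigma$.

For (b), the two terms in the inner minimum of $\Psi_T$ balance at $\ell\asymp T^{1/(3\kappa+1)}$. The resulting exponent is at least $3/4$ when $\kappa\le1$. □

## 7. Conclusion

This work determines, up to powers of $\log T$, how the regularity of i.i.d. valuations governs the regret against the distributional benchmark. Competing with prices of $L$ bits costs $\widetilde O(T^{3/4}+T^{2/3}L^{1/3})$ on every distribution, and regularity decides how many bits are needed. The upper bound of [10, 11] and the linear lower bound of [10] are the two extremes of this formula.

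Up to about $T^{1/4}$ bits, the distributional benchmark has the same minimax rate as the best fixed price. Beyond that point it is strictly harder. The exact logarithmic factors remain open, as does the best trade-off between classes with exempted atoms when the precision is unknown.

## References

[1] S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. In *ACM Conference on Economics and Computation*, 2014.

[2] M. Bernasconi, M. Castiglioni, A. Celli, and F. Fusco. No-regret learning in bilateral trade via global budget balance. In *ACM Symposium on Theory of Computing*, 2024.

[3] M. Castiglioni, A. Lunghi, and A. Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. Preprint, 2026.

[4] N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi. A regret analysis of bilateral trade. In *ACM Conference on Economics and Computation*, 2021.

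[5] N. Cesa-Bianchi, T. Cesari, and V. Perchet. Dynamic pricing with finitely many unknown valuations. In *Algorithmic Learning Theory*, 2019.

[6] H. Chen, Y. Jin, P. Lu, and C. Zhang. Tight regret bounds for fixed-price bilateral trade. arXiv:2504.04349, 2025.

[7] R. M. Karp and R. Kleinberg. Noisy binary search and its applications. In *ACM-SIAM Symposium on Discrete Algorithms*, 2007.

[8] R. Kleinberg, A. Slivkins, and E. Upfal. Bandits and experts in metric spaces. *Journal of the ACM*, 66(4), 2019.

[9] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[10] A. Lunghi, M. Piccinato, M. Castiglioni, and A. Marchesi. A stronger benchmark for online bilateral trade: From fixed prices to distributions. arXiv:2602.05681, 2026.

[11] M. Piccinato. *Online Bilateral Trade: Learning the Optimal Policy in a Stochastic Environment*. Master's thesis, Politecnico di Milano, academic year 2024–2025.
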